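\documentclass[9pt,journal]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{prop}{Proposition}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{State Estimation without Iteration for a Class of Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tsinias and Kitsos that the initial state of a nonlinear time-varying system is the limit of derivative-free functionals of its input and output, provided that a Gramian is positive definite and a short-time contraction condition holds. Under the same two hypotheses, we show that it suffices to put the state equal to zero in the nonlinear term, apply the linear Gramian formula, and let the observation window shrink. No iteration and no bound on the state are needed. The hypotheses are verified, at almost every initial time, for a class of triangular systems with nonvanishing coefficients. An additional global Lipschitz condition yields a hybrid observer, which is in general noncausal.
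\end{abstract}

\section{Introduction}
State estimation for nonlinear systems has been approached in several ways. High-gain observers are designed in \cite{GHO}, and Luenberger type and switching observers for triangular systems in \cite{BT}. For linear systems, the state is recovered in finite time by inverting a Gramian \cite{Br}. This classical formula gives, in \cite{KJ}, a hybrid dead-beat observer for systems that are linear in the unmeasured states. In \cite{RJ} it is related to the estimation of derivatives by integration over a window, an idea which appears already in \cite{La}.

This note concerns the work \cite{TK} of Tsinias and Kitsos on systems
\begin{subequations}\label{sys}
\begin{align}
\dot x&=A(t,y,u)x+f(t,y,x,u),\label{sysa}\\
y&=C(t,u)x,
\end{align}
\end{subequations}
with time $t\ge0$, state $x\in\R^n$, input $u\in\R^m$ and output $y\in\R^k$. Their main result \cite[Proposition 2.1]{TK} states that the approximate State Estimation Design Problem (SEDP) is solvable under two hypotheses, recalled below as A1 and A2. Their proof, the only one known to us, introduces an operator on trajectories having the true solution as a fixed point. The operator is shown to be contractive and is iterated on shrinking intervals, while an induction keeps the iterates in balls of doubling radii. The starting index depends on the unknown solution, so a further diagonal construction is used to obtain functionals of the data alone.

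Our purpose is to show that all these steps can be omitted. Hypothesis A2 provides an \emph{arbitrarily small} contraction constant on short intervals. Hence the very first estimate, computed from the guess $x=0$, already converges to the initial state as the interval shrinks. The problem, the hypotheses and the integral identity \eqref{id} below are those of \cite{TK}. What is new is this observation and the resulting proof, which consists of that identity and one application of A2.

Section II gives the definitions, the hypotheses and the proof of the main result (Proposition \ref{main}), followed by the algorithm. The remaining sections are not needed for that proof. Section III treats triangular systems (Proposition \ref{tri}), and Section IV derives a hybrid observer under a global Lipschitz condition (Proposition \ref{hyb}).

\textit{Notations:} A prime denotes transposition, $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|g\|_J$ is the essential supremum of $|g|$ on $J$. Numbered items of \cite{TK} refer to its arXiv version.

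\section{Hypotheses and Main Result}
We work in the setting of \cite{TK}. The maps $A$, $C$, $f$ are measurable and locally essentially bounded in $t$ and continuous in their other arguments, and $f$ is Lipschitz in $x$ on bounded sets. For $T>t_0\ge0$, a nonempty set $U_{[t_0,T]}\subset L_\infty([t_0,T];\R^m)$ of inputs is given. We call $(u,y)$ a \emph{pair on} $[t_0,T]$ if $u\in U_{[t_0,T]}$, $y\in L_\infty([t_0,T];\R^k)$, and some absolutely continuous $x:[t_0,T]\to\R^n$ satisfies \eqref{sys} almost everywhere. Every such $x$ is said to be \emph{compatible} with the pair. Let $I\subset\R_{\ge0}$ be nonempty.

\begin{dfn}
System \eqref{sys} is \emph{observable over} $I$ if, for $t_0\in I$ and $T>t_0$ close to $t_0$, all solutions compatible with a given pair on $[t_0,T]$ have the same value at $t_0$.
\end{dfn}

\begin{dfn}
The \emph{approximate SEDP} is solvable for \eqref{sys} over $I$ if, for $t_0\in I$ and $T>t_0$ close to $t_0$, there are functionals $X_\nu(t_0,y,u)\in\R^n$, $\nu=1,2,\ldots$, defined for the pairs on $[t_0,T]$, with the following properties:

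(I) each $X_\nu$ is formed from $u$, $y$ and the dynamics alone, with no differentiation of $u$ or $y$;

(II) $X_\nu(t_0,y,u)\to x(t_0)$, where $x$ is a compatible solution, and $x(t_0)$ is the only initial state that produces the pair.
\end{dfn}

Fix a pair on $[t_0,T]$; dependence on $t_0$, $u$, $y$ is suppressed from now on. Let $\Phi(t,s)$ be the transition matrix of $A(t):=A(t,y(t),u(t))$, and write $C(t):=C(t,u(t))$ and $Q(t):=C(t)\Phi(t,t_0)$. For a continuous $\R^n$-valued function $d$, put $f_d(s):=f(s,y(s),d(s),u(s))$ and
\begin{align}
\Psi(t)&:=\int_{t_0}^tQ'(\rho)Q(\rho)\,d\rho,\qquad
\Theta(t):=\int_{t_0}^tQ'(\rho)y(\rho)\,d\rho,\\
\Xi(t;d)&:=\int_{t_0}^tQ'(\rho)Q(\rho)\int_{t_0}^{\rho}\Phi(t_0,s)f_d(s)\,ds\,d\rho.
\end{align}
As in \cite{TK}, it is understood that $A(\cdot)$ and $f_d$ are integrable and that the integrals above exist. The two hypotheses of \cite{TK} are required for every $t_0\in I$, every $T>t_0$ close to $t_0$ and every pair on $[t_0,T]$.

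\noindent\textbf{A1.} $\Psi(t)$ is positive definite for all $t\in(t_0,T]$.

\noindent\textbf{A2.} For all $\ell\in(0,1)$ and $R,\theta>0$ there is $\tau\in(t_0,\min\{t_0+\theta,T\})$ such that
\begin{equation}\label{A2}
\big|\Psi^{-1}(t)[\Xi(t;d_1)-\Xi(t;d_2)]\big|\le\ell\,\|d_1-d_2\|_{[t_0,\tau]}
\end{equation}
for all $t\in(t_0,\tau]$ and all continuous $d_1,d_2:[t_0,\tau]\to\R^n$ with $\|d_i\|_{[t_0,\tau]}\le R$.

In \cite{TK} the left side of \eqref{A2} appears under an essential supremum over $t$. This is the same condition, since that side is continuous on $(t_0,\tau]$.

\begin{prop}\label{main}
Under A1 and A2, the function
\begin{equation}\label{est}
\xi(t):=\Psi^{-1}(t)\,[\Theta(t)-\Xi(t;0)],\qquad t\in(t_0,T],
\end{equation}
tends to $x(t_0)$ as $t\downarrow t_0$, for every compatible solution $x$. Consequently, \eqref{sys} is observable over $I$, and the approximate SEDP is solved over $I$ by
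\begin{equation}\label{Xnu}
X_\nu(t_0,y,u):=\xi\big(t_0+(T-t_0)/\nu\big).
\end{equation}
\end{prop}

\begin{IEEEproof}[Proof of Proposition \ref{main}]
Let $x$ be compatible with $(u,y)$. By variation of constants, for almost every $\rho$,
\[
y(\rho)=Q(\rho)\Big(x(t_0)+\int_{t_0}^{\rho}\Phi(t_0,s)f_x(s)\,ds\Big).
\]
Multiplication by $Q'(\rho)$ and integration give
\begin{equation}\label{id}
\Theta(t)=\Psi(t)x(t_0)+\Xi(t;x),
\end{equation}
so that, by A1,
\begin{equation}\label{err}
\xi(t)-x(t_0)=\Psi^{-1}(t)\,[\Xi(t;x)-\Xi(t;0)].
\end{equation}
Fix $R>\|x\|_{[t_0,T]}$. For any $\ell\in(0,1)$, hypothesis A2 with $d_1=x$ and $d_2=0$ gives $\tau>t_0$ such that
\[
|\xi(t)-x(t_0)|\le\ell R\qquad\text{for all }t\in(t_0,\tau].
\]
Since $\ell$ is arbitrary, $\xi(t)\to x(t_0)$ as $t\downarrow t_0$.

The function $\xi$ is obtained from $u$, $y$ and the dynamics by integration and matrix operations, so (I) holds. Its limit is the same whichever compatible solution is considered, which gives (II) and observability.
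\end{IEEEproof}

The numbers $R$, $\ell$, $\tau$ occur only in the proof; the functionals \eqref{Xnu} do not involve them. In the notation of \cite[(2.16)]{TK}, $\xi(t)$ is the value at $t_0$ of the operator $\mathcal F_t$ applied once to the zero function.

\begin{center}\textit{Algorithm}\end{center}

\noindent\textbf{Step 1:} Compute $\Phi(\cdot,t_0)$ and the solution of the linear equation
\[
\dot w=A(t)w+f(t,y(t),0,u(t)),\qquad w(t_0)=0.
\]
\textbf{Step 2:} Along any sequence of times $t\downarrow t_0$, evaluate
\begin{equation}\label{alg}
\xi(t)=\Psi^{-1}(t)\int_{t_0}^tQ'(\rho)\,[y(\rho)-C(\rho)w(\rho)]\,d\rho.
\end{equation}
This agrees with \eqref{est}, because $\Xi(t;0)=\int_{t_0}^tQ'Cw\,d\rho$.

\begin{rem}\label{rate}
The algorithm of \cite{TK} selects its windows by means of the contraction condition and converges geometrically. If we too select the windows, any rate can be prescribed. Given $\ell_\nu\in(0,1)$, let $t_\nu$ be a time $\tau$ furnished by A2 for $\ell=\ell_\nu$, $R=\nu$, $\theta=1/\nu$. This choice does not involve $x$, and \eqref{err} yields
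\begin{equation}\label{rateeq}
|\xi(t_\nu)-x(t_0)|\le\ell_\nu\|x\|_{[t_0,T]}\quad\text{for }\nu\ge\|x\|_{[t_0,T]}.
\end{equation}
\end{rem}

\begin{rem}
Suppose that A2 is weakened so as to hold for just one $\ell\in(0,1)$. The approximate SEDP is then still solvable, by a recursion in $\R^n$. Put $\eta_1:=0$ and
\[
\eta_{\nu+1}:=\Psi^{-1}(t_\nu)[\Theta(t_\nu)-\Xi(t_\nu;\eta_\nu)],
\]
where $\eta_\nu$ is regarded as a constant function and $t_\nu$ is furnished by A2 for $R=\nu+|\eta_\nu|$, $\theta=1/\nu$. For $\nu\ge\|x\|_{[t_0,T]}$, \eqref{id} and \eqref{A2} give
\[
|\eta_{\nu+1}-x(t_0)|\le\ell\,|\eta_\nu-x(t_0)|+\|x-x(t_0)\|_{[t_0,t_\nu]}.
\]
The last term tends to zero and $\ell<1$, so $\eta_\nu\to x(t_0)$.
\end{rem}

\section{Application}
We now estimate the error of \eqref{est} for the triangular systems of \cite[Section III]{TK}:
\begin{equation}\label{trisys}
\begin{aligned}
\dot x_i&=a_{i+1}(t,x_1,u)x_{i+1}+f_i(t,x_1,u),\quad 1\le i<n,\\
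\dot x_n&=f_n(t,x_1,\ldots,x_n,u),\qquad y=x_1.
\end{aligned}
\end{equation}
Writing $y$ for $x_1$ on the right side gives the form \eqref{sys}. Here $C=[1\ 0\ \cdots\ 0]$, the matrix $A$ has $a_2,\ldots,a_n$ on its superdiagonal and zeros elsewhere, and only the last component of $f$ depends on $x$. All inputs in $L_\infty$ are admitted. We use the hypotheses of \cite{TK} in the following form.

\noindent\textbf{H1.} The $a_i$ and $f_i$ are measurable in $t$ and continuous in the other arguments. On each bounded set of arguments they admit a common bound for almost all $t$, and $f_n$ is Lipschitz in $x$.

\noindent\textbf{H2.} The set $I$ is measurable, and $a_i(t,y,u)\ne0$ for all $t\in I$, $(y,u)\in\R\times\R^m$ and $i=2,\ldots,n$.

\begin{prop}\label{tri}
Under H1 and H2 there is a set $\hat I\subset I$, independent of $u$ and $y$, such that $I\setminus\hat I$ has measure zero and A1, A2 hold for all $t_0\in\hat I$. For each such $t_0$, each pair and each compatible $x$, the components of \eqref{est} satisfy
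\begin{equation}\label{order}
\xi_i(t_0+h)-x_i(t_0)=O(h^{n+1-i}),\qquad h\downarrow0.
\end{equation}
\end{prop}

\begin{rem}
The validity of A1 and A2 for \eqref{trisys} is due to \cite[Proposition 3.1]{TK}, where the matrices are expanded entry by entry. We use instead the dilation familiar from high-gain observers \cite{GHO} and from small-time asymptotics of Gramians (see \cite[Lemma 6]{TZ}).
\end{rem}

\begin{IEEEproof}[Proof of Proposition \ref{tri}]
Let $B_N$ be the closed ball of radius $N$ about the origin of $\R\times\R^m$. Apply Lebesgue's differentiation theorem to the functions $t\mapsto\max_{B_N}|a_i(t,\cdot)-g|$, with $g$ in a countable dense subset of $C^0(B_N)$. By density, for almost every $t_0$,
\begin{equation}\label{leb}
\lim_{h\downarrow0}\int_0^1\max_{B_N}|a_i(t_0+hs,\cdot)-a_i(t_0,\cdot)|\,ds=0
\end{equation}
for all $i$ and all integers $N\ge1$. Let $\hat I$ consist of the points of $I$ with this property.

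Fix $t_0\in\hat I$ and a pair, and take $N$ with $(y(t),u(t))\in B_N$ almost everywhere. By H2 and continuity, there are $c>0$ and signs $\epsilon_i$ with $\epsilon_ia_i(t_0,\cdot)\ge c$ on $B_N$. Let $\Phi_h(s,r)$ be the transition matrix of $s\mapsto A(t_0+hs)$ on $[0,1]$. It is bounded uniformly in $h$. Set
\[
G_h:=\int_0^1\Phi_h'(s,0)C'C\Phi_h(s,0)\,ds.
\]

We claim that the least eigenvalue of $G_h$ is bounded away from zero for small $h$. If not, there are $h_j\downarrow0$ and unit vectors $v_j$ such that $z^j:=\Phi_{h_j}(\cdot,0)v_j$ satisfies $\int_0^1|Cz^j|^2ds\to0$. The $z^j$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $z^j\to z$ uniformly, and the superdiagonal entries of $A(t_0+h_j\,\cdot)$ converge weakly in $L_2(0,1)$ to functions $b_2,\ldots,b_n$. By \eqref{leb}, these entries differ by terms tending to zero in $L_1(0,1)$ from functions whose products with $\epsilon_i$ are at least $c$. Hence $\epsilon_ib_i\ge c$ almost everywhere. Passing to the limit in the integral equations for $z^j$ gives $\dot z_i=b_{i+1}z_{i+1}$ for $i<n$. Since $z_1=0$, we obtain successively $z_2=\cdots=z_n=0$. This contradicts $|z(0)|=1$ and proves the claim.

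Now let $D:=\operatorname{diag}(1,h,\ldots,h^{n-1})$. Since $hDAD^{-1}=A$ and $CD^{-1}=C$, we have
\[
C\Phi(t_0+hs,t_0+hr)=C\Phi_h(s,r)D,\quad \Psi(t_0+h)=hDG_hD.
\]
Thus $\Psi(t_0+h)$ is positive definite for small $h$. As $\Psi$ is nondecreasing, A1 follows.

If $d_1,d_2$ are continuous and bounded by $R$, then $f_{d_1}-f_{d_2}=\delta e_n$, where $e_n=(0,\ldots,0,1)'$, $|\delta|\le L|d_1-d_2|$, and $L$ depends only on $R$ and the pair. Since $De_n=h^{n-1}e_n$, the same change of variables gives
\begin{gather*}
\Xi(t_0+h;d_1)-\Xi(t_0+h;d_2)=h^{n+1}Dp_h,\\
p_h:=\int_0^1\Phi_h'(s,0)C'\int_0^sC\Phi_h(s,r)e_n\,\delta(t_0+hr)\,dr\,ds.
\end{gather*}
The vector on the left of \eqref{A2}, at $t=t_0+h$, is therefore $h^nD^{-1}G_h^{-1}p_h$. For small $h$, its $i$th component has modulus at most
\[
Kh^{n+1-i}\|d_1-d_2\|_{[t_0,t_0+h]},
\]
with $K$ independent of $h,d_1,d_2$. This proves A2 and, in view of \eqref{err}, also \eqref{order}.
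\end{IEEEproof}

\begin{exm}
Take the system of \cite[Example 3.1]{TK} with $u\equiv1$, namely $\dot x_1=x_2$, $\dot x_2=y-x_2^3$, $y=x_1$, and let $t_0=0$. With $g(\rho):=y(\rho)-\int_0^\rho(\rho-s)y(s)\,ds$, formula \eqref{alg} becomes
\begin{align*}
\xi_1(h)&=\int_0^1(4-6s)\,g(hs)\,ds,\\
\xi_2(h)&=\frac1h\int_0^1(12s-6)\,g(hs)\,ds.
\end{align*}
For the initial state $(2,0)$ used there, $x_2(s)=2s+O(s^3)$, so
\[
g(\rho)=2-\int_0^\rho(\rho-s)x_2^3(s)\,ds=2-\tfrac25\rho^5+O(\rho^7).
\]
Hence $\xi_1(h)=2+\frac8{105}h^5+O(h^7)$ and $\xi_2(h)=-\frac27h^4+O(h^6)$.
\end{exm}

\section{Additional Hypotheses and Hybrid Observer}
Remark \ref{rate} also gives a variant of the hybrid observer of \cite[Proposition 4.1]{TK}. In this variant the reset values are computed from the copy of \eqref{sysa} driven by the measured output,
\begin{equation}\label{copy}
\dot z=A(t)z+f(t,y(t),z,u(t)).
\end{equation}

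\begin{prop}\label{hyb}
Assume A1 and A2, and let $t_0\in I$. Let $x$ be a solution of \eqref{sys} on $[t_0,\infty)$ whose input and output restrict to a pair on $[t_0,T]$, with $T$ as in A1 and A2. Suppose that $A(\cdot)$ and $f_0$ are locally integrable on $[t_0,\infty)$, and that $f(t,y(t),\cdot,u(t))$ is globally Lipschitz with a constant $L$ independent of $t$. Let $\sigma>0$ and $s_\nu:=t_0+\nu\sigma$.

Then there are vectors $\zeta_\nu$, $\nu\ge0$, depending only on $u$, $y$, $\sigma$ and the dynamics, with the following property. Let $z^\nu$ solve \eqref{copy} with $z^\nu(t_0)=\zeta_\nu$, and let $\hat x$ solve \eqref{copy} on each $[s_\nu,s_{\nu+1})$ with the resets $\hat x(s_\nu)=z^\nu(s_\nu)$. Then $|\hat x(t)-x(t)|\to0$ as $t\to\infty$.
\end{prop}

\begin{IEEEproof}
Solutions of \eqref{copy} are global and unique, and $x$ is one of them. Put
\[
M_\nu:=\exp\int_{t_0}^{s_{\nu+1}}(|A(s)|+L)\,ds.
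\]
Set $\zeta_0:=0$ and, for $\nu\ge1$, set $\zeta_\nu:=\xi(t_\nu)$, with $t_\nu$ as in Remark \ref{rate} for $\ell_\nu:=2^{-\nu}/M_\nu$. On $[s_\nu,s_{\nu+1})$ we have $\hat x=z^\nu$. For large $\nu$, Gronwall's inequality and \eqref{rateeq} give, on that interval,
\[
|\hat x(t)-x(t)|\le M_\nu|\zeta_\nu-x(t_0)|\le2^{-\nu}\|x\|_{[t_0,T]},
\]
which tends to zero.
\end{IEEEproof}

This observer is in general noncausal, since $M_\nu$ uses data up to $s_{\nu+1}$. It is causal if $T\le s_1$ and a bound for $|A(\cdot)|$, known in advance, is used in the definition of $M_\nu$.

\section{Conclusion}
Under the hypotheses A1 and A2 of \cite{TK}, the initial state of \eqref{sys} is the limit of the single expression \eqref{est}. This proves the main result of \cite{TK} without a fixed point iteration or a diagonal construction. As in that work, the output is assumed exact; the effect of measurement noise on short windows is not addressed.

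\begin{thebibliography}{9}
\bibitem{BT} D. Boskos and J. Tsinias, ``Observer design for nonlinear triangular systems with unobservable linearization,'' arXiv:1204.3284, 2012.
\bibitem{Br} R. W. Brockett, \emph{Finite Dimensional Linear Systems}. Wiley, 1970.
\bibitem{GHO} J. P. Gauthier, H. Hammouri and S. Othman, ``A simple observer for nonlinear systems: applications to bioreactors,'' \emph{IEEE Trans. Automat. Control}, vol. 37, pp. 875--880, 1992.
\bibitem{KJ} I. Karafyllis and Z.-P. Jiang, ``Hybrid dead-beat observers for a class of nonlinear systems,'' arXiv:1005.3984, 2010.
\bibitem{La} C. Lanczos, \emph{Applied Analysis}. Prentice-Hall, 1956.
\bibitem{RJ} J. Reger and J. Jouffroy, ``On algebraic time-derivative estimation and deadbeat state reconstruction,'' arXiv:0710.0010, 2007.
\bibitem{TZ} E. Tr\'elat and E. Zuazua, ``Two-term small-time spectral expansions for controllability Gramians,'' arXiv:2609.37077, 2026.
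\bibitem{TK} J. Tsinias and C. Kitsos, ``Observability and state estimation for a class of nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 64, no. 6, pp. 2621--2628, 2019; arXiv:1803.08386.
\end{thebibliography}
\end{document}
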